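# Quantile-based clustering at the optimal separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed partition model behind $K$-quantiles clustering is studied with the asymmetric Laplace distribution replaced by an unknown log-concave distribution, which may differ between variables. Separation is measured by the sum of the variable-wise squared Hellinger distances. The minimax separation for exact recovery of a bounded number of clusters from $n$ observations on $p\ge\log n$ variables is shown to be of order
$$\log n+(p/n)^{11/16}(\log n)^{5/16}.$$
It is attained in polynomial time by a method built from quantiles and their spacings, which knows neither the distributional shapes nor the number of clusters. The exponent $11/16$ compares with $1/2$ for Gaussian clusters, and every method based on ranks needs at least $3/4$. For $p=o(n\log n)$, provided that no single variable nearly separates two clusters, a refined version attains the sharp threshold of an oracle who knows all distributions: Chernoff information $\log n$. Neither symmetry, smoothness nor finite Fisher information is assumed.

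## 1 Introduction

This paper determines how far apart high-dimensional clusters of unknown and possibly very skew shape have to be in order to be found without error.

Hennig et al. (2019) proposed $K$-quantiles clustering, which represents clusters by quantiles and lets the data choose a quantile level and a scale for each variable. In their simulations with skew variables it often succeeds where methods based on means fail. Their theory covers fixed dimension, with either the sample size or the distance between clusters tending to infinity. Performance guarantees and the estimation of $K$ are left open.

Their results suggest that shape is a source of information. Two unit exponential distributions shifted by a small $\delta$ have a squared Hellinger distance of order $\delta$, whereas the squared distance between their means is $\delta^2$. To use such information, however, a method has to learn the shape of each of $p$ variables from only $n$ unlabelled values. We ask how much of the information survives this, and answer the question for all log-concave shapes.

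If $p=o(n\log n)$, asymptotically all of it survives, and the threshold for exact recovery is the same as for known distributions. In higher dimensions the worst-case separation grows like $(p/n)^{11/16}$, up to a logarithmic factor that is also determined. The hard distributions have a small jump at the edge of their support, and an optimal method has to use near-ties among the most extreme observations. Ranks discard these and lose a power of $p/(n\log n)$.

Section 2 describes the model and earlier work. The method is developed in Section 3. Section 4 states the upper and lower bounds, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 $K$-quantiles and fixed partition models of unknown shape

Let $C(1),\dots,C(n)\in\{1,\dots,K\}$ be fixed labels. We observe independent $x_{ij}$, $i\le n$, $j\le p$, where $x_{ij}$ has density $f_{C(i)j}$ and
$$f_{kj}(x)=f_j(x-\xi_{kj}).\tag{1}$$
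$K$-quantiles clustering is maximum likelihood in (1) for the asymmetric Laplace densities
$$f_j(x)=\lambda_j\theta_j(1-\theta_j)\exp\{-\lambda_jx(\theta_j-1_{[x<0]})\}.$$
Here the $f_j$ are arbitrary log-concave densities, which may depend on $n$ and $p$. This includes the asymmetric Laplace family, its exponential limits, and the Gaussian and uniform distributions. *Exact recovery* means finding the partition, and hence $K$, up to the numbering of the clusters.

Write $h_{klj}^2=1-\int\sqrt{f_{kj}f_{lj}}$. The Hellinger separation and the Chernoff information of two clusters are
$$D_{kl}=\sum_jh_{klj}^2,\qquad I_{kl}=\sup_{0<t<1}\sum_j-\log\int f_{kj}^tf_{lj}^{1-t}.$$

The Gaussian case is well understood. For two spherical clusters, Ndaoud (2022) located the threshold at
$$I_{12}=\tfrac12\Big(1+\sqrt{1+2p/(n\log n)}\Big)\log n,\tag{2}$$
and Chen and Yang (2021) treated more clusters. Giraud and Verzelen (2018) obtain the same order for sub-Gaussian clusters. Their condition, like those of Dasgupta et al. (2005) and Chaudhuri and Rao (2008) for heavy-tailed product distributions, compares the distances between centres with a measure of spread.

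Closest to our question is Dreveton et al. (2024). They give a general lower bound in terms of Chernoff information and attain it for Laplace noise and for known exponential families. Their upper bounds require a good initial partition and Chernoff information of larger order than $p$. For low-rank matrices, Perry et al. (2018) and Montanari et al. (2018) exploit a non-Gaussian noise density, unknown in the latter paper. That density is regular and common to all entries.

For a single symmetric location parameter, adaptation to the shape was achieved by Stone (1975). It has been extended to nonregular symmetric log-concave densities by Compton and Valiant (2025) and Wang and Gao (2026).

**Notation.** Put
$$T=\log n+\sqrt{\frac{p\log n}n},\qquad T^*=\log n+\Big(\frac pn\Big)^{11/16}(\log n)^{5/16},\qquad w=\min\Big\{1,\Big(\frac{n\log n}p\Big)^{1/4}\Big\}.$$
Then $T^*\asymp w^{-3/4}T$, $w^2T\asymp\log n$ and $w^2p/n\le T$. We write $Pu=\int u\,dP$, and $\operatorname{clip}$ denotes truncation to $[-1,1]$. The method is given a tolerated error probability $\alpha$ and a lower bound $\beta$ on the cluster proportions. Constants, including those in $\lesssim$ and $\asymp$, may depend on these two numbers.

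## 3 Clustering based on many quantiles

### 3.1 Quantiles and the Hellinger distance

Consider a log-concave density $f$ with distribution function $F$, and its shift $f_\delta=f(\cdot-\delta)$ by $\delta\ge0$. Define
$$\Delta(x)=F(x)-F(x-\delta),\qquad\gamma(\theta)=\Delta(F^{-1}(\theta))/\theta.$$
Thus $\gamma(\theta)$ is the fraction of the mass below the $\theta$-quantile that the shift removes. Let $\bar\gamma$ be the same function for the reflected density. Both increase with $\delta$.

**Proposition 1.**

(a) *$\gamma$ is nonincreasing, and $1-\int\sqrt{ff_\delta}\le\int_0^{1/2}(\gamma^2+\bar\gamma^2)$.*

(b) *If $y\le x$, then $\Delta(y)\{1-F(x-\delta)\}\le\Delta(x)$. For all $x$ and all $\theta\le\frac12$, $\Delta(x)\le\max\{2,F(x)/\theta\}\,\theta\gamma(\theta)$.*

(c) *For $s>0$, $s\sup_{y\le x}f(y)\le-\log\{1-F(x+s)\}$. If $0<2F(x)\le F(x+s)\le\frac12$, then*
$$\tfrac12F(x)\min(1,\delta/s)\le\Delta(x)\le2F(x+s)\min(1,\delta/s).$$

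Appendix A.1 contains the proof. A closely related description of the Hellinger modulus by dyadic quantile gaps is due to Wang and Gao (2026).

A sample of size $n$ resolves only the quantile levels above $1/n$. With $f=f_j$ and $\delta=|\xi_{kj}-\xi_{lj}|$, we therefore define the *resolved separation*
$$R_{klj}=\int_{1/n}^{1/2}(\gamma^2+\bar\gamma^2),\qquad R_{kl}=\sum_jR_{klj}.$$
The lower levels contribute at most $2/n$ per variable, but for large $p$ they can carry almost all of $D_{kl}$. The next inequality shows that a fine histogram detects them.

**Proposition 2.** *Let $F(x_0)\le\frac12$. Divide $(-\infty,x_0]$ into consecutive intervals $B_1,B_2,\dots$ of length $\ell$, and put $Q=\ell^{-1}\sum_a\big(\int_{B_a}(f-f_\delta)\big)^2$. Then*
$$\int_0^{F(x_0)}\gamma^2\le46\sqrt{(\delta+\ell)Q}.$$

This is proved in Appendix A.2.

### 3.2 Quantile and edge features

The features are built from an unlabelled random subsample of size proportional to $n$, the *anchors*. Fix a variable, and let $\hat q(\theta)$ be the empirical $\theta$-quantile of the anchors. For constants $\varepsilon\in(0,1]$ and $r\ge2/\varepsilon$, use the levels $\theta_b=1/(1+e^{-\varepsilon b})$, where $b$ runs through the integers with $v_b=\min(\theta_b,1-\theta_b)\ge r/n$. With $q_b=\hat q(\theta_b)$, the vector $\chi$ of *quantile features* has entries
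$$\chi_b(x)=v_b^{-1/2}1_{[x\le q_b]}\quad(b\le0),\qquad\chi_b(x)=v_b^{-1/2}1_{[x>q_b]}\quad(b>0).$$

Two further kinds of features are used when $\varepsilon=1$. We describe them for the lower tail, and their mirror images are used for the upper tail. Let $\sum'$ run over the levels $\theta_b\le\beta^2/21$, and let $b_0$ index the lowest level. Put
$$s_b=\hat q(5\theta_b/\beta)-q_b,\qquad N(\tau)=\sum\nolimits'\theta_b\min(1,\tau/s_b)^2.$$
For integers $a\ge0$ with $2^a\theta_{b_0}<N(\infty)$, define $\tau_a$ by $N(\tau_a)=2^a\theta_{b_0}$. The *composite features* are
$$\phi_a(x)=N(\tau_a)^{-1/2}\sum\nolimits'\min(1,\tau_a/s_b)1_{[x\le q_b]}.$$
Each is a linear combination of the $\chi_b$ with a coefficient vector of norm one. Levels are combined as in composite quantile regression (Zou and Yuan, 2008), with weights learned from the spacings.

Finally, divide $(-\infty,q_{b_0}]$ into intervals $B_a$ of length $ws_{b_0}$. The *edge features* are $n^{1/2}w^{-1/4}1_{B_a}$. Those of both tails form the vector $e$, which has at most two nonzero entries at any point.

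### 3.3 Approximate groups

Take feature vectors $V_1,\dots,V_m$ and $V_1',\dots,V_m'$ of two disjoint sets of observations. Let $W_{ii'}=\langle V_i-\bar V,V'_{i'}-\bar V'\rangle$, where the bars denote averages.

For a matrix $A$, let $\|A\|_{\max}$ be the infimum of $\max_i\|y_i\|\max_{i'}\|y'_{i'}\|$ over all factorizations $A_{ii'}=\langle y_i,y'_{i'}\rangle$, and let $\|\cdot\|_*$ be the dual norm (Srebro and Shraibman, 2005). For a small constant $\eta$, let $\hat W$ minimize
$$\|W-\hat W\|_*+\eta^3m^2\|\hat W\|_{\max}.\tag{3}$$
This is a semidefinite program, and a solution within a factor 2 suffices.

The *distance* between two observations of the first set is the root mean square difference between their rows of $\hat W$. Each such observation is the *seed* of a *group*, which consists of its $6\lfloor\beta m/24\rfloor$ nearest neighbours.

**Proposition 3.** *Let the $2m$ vectors be independent, with mean $\mu_k$ in cluster $k$ and covariance operators $\preceq\Sigma$. Let each set contain at least $\beta m/2$ members of every cluster. There is a constant $A_\eta$ such that, if*
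$$\Gamma\ge\max_{k,l}\|\mu_k-\mu_l\|^2\quad\text{and}\quad\Gamma\ge A_\eta\big(\|\Sigma\|+\|\Sigma\|_F/\sqrt m\big),$$
*the following holds with probability at least $1-\alpha$. Apart from $O(\eta m)$ exceptional observations, members of the same cluster have distance at most $2\eta\Gamma$, and members of clusters $k,l$ have distance at least $c\|\mu_k-\mu_l\|^2-2\eta\Gamma$. In particular, for small $\eta$, every cluster $k$ has a group of radius at most $2\eta\Gamma$ over which the average of $\|\mu_{C(i)}-\mu_k\|^2$ is $O(\eta\Gamma)$.*

The proof, in Appendix A.3, needs only second moments. It uses Grothendieck's inequality in the manner of Guédon and Vershynin (2016).

To compare two groups, we take six disjoint samples of size $\lfloor\beta m/24\rfloor$, three from each group. Their empirical distributions in a given variable are denoted by $\hat P_1,\hat P_2,\hat P_3$ and $\hat P_1',\hat P_2',\hat P_3'$. We put $\hat G_\nu=\hat P_\nu-\hat P'_\nu$.

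### 3.4 A splitting algorithm

The basic step uses some observations for training and tries to split the others in two. The constants $r,\eta,t_0,A_0,A_1$ depend only on $\alpha$ and $\beta$.

---

1. *Initialization.* Use a random half of the training observations as anchors, with $\varepsilon=1$. Assign each variable to $\mathcal J_1$ or $\mathcal J_2$ by a fair coin. Halve the other training observations at random, and form groups from their features $(\chi_j,e_j)_{j\in\mathcal J_1}$.
2. *Scoring.* For every pair of groups:
   - (a) For each $j\in\mathcal J_2$ and each tail, let $\hat a$ maximize $|\hat G_1\phi_a|-A_0(a+1)/\sqrt n$. Let $\Psi_j$ consist of $e_j$ and of $\phi_0,\phi_{\hat a}$ for both tails.
   - (b) With $t=t_0w^2$, give every non-training observation the score
   $$Z_i=\sum_{j\in\mathcal J_2}\operatorname{clip}\big(t\langle\hat G_2\Psi_j,\Psi_j(x_{ij})\rangle\big).$$
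3. *Splitting.* Over all pairs of groups, find the widest gap between neighbouring scores. Split there if it exceeds $A_1\log n$. Otherwise declare the set final.

---

For the full algorithm, divide the data at random into three equal pools, and each pool into $\lfloor1/\beta\rfloor+1$ equal batches. One run is made for each pool, starting with all observations in a single part. In round $\nu\le\lfloor1/\beta\rfloor$, the step is applied to each part that is not final. The members of the part in batch $\nu$ of the pool serve for training and are then dropped.

A run thus partitions the observations outside its pool. Any two observations lie outside some pool, so three correct runs determine the whole partition.

### 3.5 A refined version

The sharp threshold requires estimated likelihood ratios. Refining a rough partition by likelihood is standard (Gao et al., 2017), and Xu et al. (2020) do so with binned unknown distributions. Estimating all bins freely would cost a factor $\log n$ here. We avoid this by comparing a sample with a *shifted copy of itself*.

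The following is applied to every final part, with its members in the last batch as training observations. The constants $\zeta,\varepsilon,\varrho,\eta,r$ may also depend on a given margin $\kappa\in(0,1)$.

---

1. *Groups.* Choose anchors as before. Put each variable into $\mathcal J_1$ with probability $\kappa'=\kappa/20$, and otherwise into $\mathcal J_2$. Form groups from $(\chi_j)_{j\in\mathcal J_1}$. Among the groups of radius at most $\varrho\log n$, keep a maximal family whose seeds are more than $3\varrho\log n$ apart.
2. *Likelihood ratios.* For each pair of kept groups and each $j\in\mathcal J_2$:
   - (a) For $\tau\ge0$, let $\hat d_b(\tau)=\hat P_1(q_b-\tau,q_b]$ if $b\le0$, and $\hat d_b(\tau)=\hat P_1'(q_b,q_b+\tau]$ if $b>0$. Write $\|d\|_v^2=\sum_bd_b^2/v_b$. For each integer $a\ge0$, retain one vector with $\lfloor n\|\hat d(\tau)\|_v^2\rfloor=a$, if there is one, and give it the index $a$. Repeat with the groups exchanged and the sign of the vectors reversed.
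   - (b) The $q_b$ divide the line into cells. Let $\pi_B$ be the increment of the quantile level over a cell $B$, and $\hat d(B)$ the increment of $\hat d$, with $\hat d=0$ at $\pm\infty$. Each retained vector defines a candidate
   $$\psi=\operatorname{clip}\frac{\hat d(B)}{\hat P_1(B)+\hat P_1'(B)+\varepsilon\pi_B}\quad\text{on }B.$$
   Add the candidate $\psi=0$ with index $0$.
   - (c) Let $\hat g$ be the candidate minimizing $\frac12\hat P_2(\psi-1)^2+\frac12\hat P_2'(\psi+1)^2+A_0'\log(a+2)/n$, where $A_0'$ is a large constant. With $u=(1-\zeta)\hat g$, put
   $$S_j(x)=\log\frac{1+u(x)}{1-u(x)}-(\hat P_3+\hat P_3')u.$$
3. *Assignment.* For a non-training observation $i$, the first group of a pair wins if $\sum_jS_j(x_{ij})>0$, and otherwise the second wins. Assign $i$ to a group with the most wins.

---

Both versions take time polynomial in $n$ and $p$. Neither is affected by shifting or rescaling single variables.

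## 4 Recovery theory

We use two assumptions.

**A1** Every $f_j$ is log-concave.

**A2** Every cluster has at least $\beta n$ members.

A2 bounds $K$ by $1/\beta$, and $K=1$ is allowed. Below, how large $n$ has to be does not depend on the densities, centres or labels. In Theorems 1 and 2 it does not depend on $p$ either.

**Theorem 1.** *Assume A1 and A2. There is $M=M(\alpha,\beta)$ such that, for large $n$, the splitting algorithm recovers the partition with probability at least $1-\alpha$, provided that every pair $k\ne l$ satisfies*
$$D_{kl}\ge MT^*\qquad\text{or}\qquad R_{kl}\ge MT.$$

The proof occupies Appendices A.4 and A.5.

The second condition shows that the method adapts to favourable shapes. Let $\sigma_j^2$ be the variance of $f_j$, and let $\delta=|\xi_{kj}-\xi_{lj}|$. Proposition 1(c), applied to the lower quartile and the median, gives $R_{klj}\gtrsim\min(1,\delta^2/\sigma_j^2)$. The Gaussian order $T$ for the sum of these standardized terms therefore suffices for all log-concave shapes.

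Skewness can improve on this considerably. For the asymmetric Laplace density with $2/n\le\theta\le\frac12$, $\gamma$ equals $1-e^{-\lambda(1-\theta)\delta}$ on $(0,\theta]$. If $\lambda\delta\le1$, this gives $R_{klj}\gtrsim\theta^{-1}\delta^2/\sigma_j^2$.

The first condition cannot be weakened, even if the shape is known.

**Theorem 2.** *Let $K=2$, $\beta\le\frac13$ and $p\ge n\log n$. There is $c=c(\alpha)>0$ such that the following holds for large $n$.*

(a) *There is a log-concave density $f$ such that, with $f_1=\dots=f_p=f$ known, every estimator has success probability at most $\alpha$ for some centres and labels that satisfy A2 and $D_{12}\ge cT^*$.*

(b) *For estimators that use only the ranks within each variable, the same holds with $f$ exponential and $D_{12}\ge c(p/n)^{3/4}(\log n)^{1/4}$.*

Appendix A.6 gives the proof. Informally, the exponent arises as follows. Choose units in which the smallest observations are at distances of order one. Let $nf$ jump to a small height $J$ at the edge of its support and then rise to about 1. A shift $d\le J$ has squared Hellinger distance of order $Jd/n$.

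As the centre and the direction of the shift are unknown, information on labels comes from comparing observations. The order of the smallest ones yields information $d^4/n$ on a given label, and near-ties between them yield $J^4d^3/n$. These balance at $J=d^{1/4}$. Exact recovery then needs $pd^4/n\gtrsim\log n$, and at this point $pJd/n\asymp T^*$.

The sharp threshold requires that no single variable nearly separates two clusters.

**A3** $h_{klj}^2\le1-\beta$ for all $k,l,j$.

**Theorem 3.** *Assume A1–A3, fix $\kappa\in(0,1)$, and let $n$ be large.*

(a) *If $p=o(n\log n)$ and $I_{kl}\ge(1+\kappa)\log n$ for all $k\neq l$, the refined algorithm recovers the partition with probability at least $1-\alpha$.*

(b) *Let $(K+1)\beta\le1$, and fix any densities and centres with $I_{kl}\le(1-\kappa)\log n$ for some $k\ne l$. Every estimator, even one that knows them, has success probability at most $\alpha$ for some labels satisfying A2.*

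This is proved in Appendix A.7. Part (b) is a version of the familiar Chernoff lower bound (Dreveton et al., 2024), and the new statement is (a). By (2), the range $p=o(n\log n)$ is precisely the one in which the oracle threshold is attainable for Gaussian clusters of known shape.

For $\log n\le p\le n\log n$, part (b) applied to the uniform density on $[0,1]$ with shifts $(\log n)/(4p)$ shows that $D_{12}=\frac14\log n$ is not enough. Together with Theorems 1 and 2, this proves that *the minimax Hellinger separation for exact recovery is of order $T^*$ for all $p\ge\log n$* and every fixed $\beta\le\frac13$.

## 5 Conclusion

Quantiles and their spacings suffice to cluster at the optimal separation over all log-concave shapes, and they deliver the number of clusters as well. Not knowing the shapes costs nothing to first order if $p=o(n\log n)$, and at most a constant factor in the minimax separation beyond that. Replacing the data by ranks, as for example in Goldstein and Wiroonsri (2026), can cost a factor $\{p/(n\log n)\}^{1/16}$.

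The upper bounds concern the algorithms of Section 3 and say nothing about the original $K$-quantiles algorithm. Our constants are large, and no claim is made about practical performance. The exponent $11/16$ describes a worst case, in which the density depends on $n$ and $p$. The sharp constant for $p\gtrsim n\log n$ remains open, as do growing $K$ and dependence within clusters.

## A Appendix: Proofs of propositions and theorems

### A.1 Proof of Proposition 1

Log-concavity of $f$ implies that $F$ and $1-F$ are log-concave, and that $L=f_\delta/f$ is nondecreasing on the interior of the support of $f$.

(a) $\gamma(F(x))$ is the average of $1-L$ over $(-\infty,x]$ under $F$. It is therefore nonincreasing and at least $(1-L(x))_+$. Where $f_\delta\le f$, we have $(\sqrt f-\sqrt{f_\delta})^2\le f(1-L)^2$. This region contributes at most $\frac12\int_0^1\gamma^2\le\int_0^{1/2}\gamma^2$ to the squared Hellinger distance. Reflection handles the other region.

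(b) The function $1-\{1-F(x)\}/\{1-F(x-\delta)\}=\Delta(x)/\{1-F(x-\delta)\}$ is nondecreasing and dominates $\Delta$. This gives the first claim, and the second when $F(x)\le\theta$. For $F(x)>\theta$, use that $\Delta/F$ is nonincreasing.

(c) The function $-\log(1-F)$ is convex and nonnegative, with derivative at least $f$. This gives the first claim. The upper bound on $\Delta(x)$ follows from it and from $\Delta\le F$. Concavity of $\log F$ gives $F(x-\delta)\le2^{-\delta/s}F(x)$, which implies the lower bound. ∎

### A.2 Proof of Proposition 2

The idea is that $\Delta$ must have risen to its value at $x$ over a short distance. Let $\delta>0$, take $x\le x_0$ with $\theta=F(x)>0$, and put $L=8\delta/\gamma(\theta)$. Since $\int_{-\infty}^x\Delta\le\delta\theta$, some $y\in[x-L,x]$ has $\Delta(y)\le\Delta(x)/8$.

Round $x$ up and $y$ down to endpoints $x',y'$ of the intervals. By Proposition 1(b), $\Delta(x')\ge\Delta(x)/2$ and $\Delta(y')\le\Delta(x)/4$. The Cauchy–Schwarz inequality now gives
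$$\theta\gamma(\theta)/4\le\Delta(x')-\Delta(y')\le\sqrt{(L+2\ell)Q}.$$
Hence $\theta^2\gamma(\theta)^3\le u^2$, where $u^2=128(\delta+\ell)Q$. Finally, $\int_0^\infty\min\{1,(u/\theta)^{4/3}\}\,d\theta=4u$. ∎

### A.3 Proof of Proposition 3

Let $W_0$ be defined like $W$, with each vector replaced by its mean. Let $N_i,N'_{i'}$ be the vectors minus their means. Grothendieck's inequality states that $\|A\|_*\le2\|A\|_\square$, where $\|A\|_\square$ is the maximum of $s^{\mathsf T}As'$ over sign vectors $s,s'$.

Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Chapters 4 and 6) give, for any bounded set $\mathcal Y$ and independent random signs $\sigma_i$,
$$E\sup_{y\in\mathcal Y}\sum_i|\langle N_i,y\rangle|\le m\sup_{y\in\mathcal Y}\|\Sigma^{1/2}y\|+2E\sup_{y\in\mathcal Y}\Big\langle\sum_i\sigma_iN_i,y\Big\rangle.\tag{4}$$
Apply this, given the $N'_{i'}$, to the set of all their signed sums. The last term has expectation at most $2m^{3/2}\|\Sigma\|_F$. Moreover,
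$$\sup_{y\in\mathcal Y}\|\Sigma^{1/2}y\|=\sup_{\|z\|\le1}\sum_{i'}|\langle N'_{i'},\Sigma^{1/2}z\rangle|,$$
and by (4) again this has expectation at most $m\|\Sigma\|+2\sqrt m\|\Sigma\|_F$.

Centring removes a common mean and increases $\|\cdot\|_\square$ by at most a factor 4. The mixed terms satisfy $E|\langle N_i,\mu_k-\mu_1\rangle|\le\sqrt{\|\Sigma\|\Gamma}$. Therefore
$$E\|W-W_0\|_*\lesssim m^2\big(\|\Sigma\|+\|\Sigma\|_F/\sqrt m+\sqrt{\|\Sigma\|\Gamma}\big).$$
For large $A_\eta$, Markov's inequality gives $\|W-W_0\|_*\le\eta^3m^2\Gamma$ with probability at least $1-\alpha$. Since $\|W_0\|_{\max}\le\Gamma$, the value of (3) is then $O(\eta^3m^2\Gamma)$, and
$$\|\hat W-W_0\|_F^2\le\|\hat W-W_0\|_{\max}\|\hat W-W_0\|_*\lesssim\eta^3m^2\Gamma^2.$$
So all but $O(\eta m)$ rows have root mean square error at most $\eta\Gamma$.

Rows of $W_0$ agree within clusters. The difference between rows from clusters $k$ and $l$ takes values on the columns of these two clusters that are $\|\mu_k-\mu_l\|^2$ apart. This proves the bounds on distances. For the last claim, take any nonexceptional seed in cluster $k$. ∎

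### A.4 Properties of the anchors

We analyse a step applied to a fixed union of true clusters, over which $k,l$ range. There are boundedly many such unions, rounds and runs. A union bound therefore covers every step that is performed as long as no cluster has been cut. Each use of Markov's inequality or Proposition 3 is made with a sufficiently small multiple of $\alpha$. With probability tending to one, all random subsamples have size $\asymp n$ and contain each cluster in a proportion of at least $\beta/2$. We condition on such a choice.

Fix a variable and suppress $j$. Let $F_k$ be the distribution of cluster $k$, let $F$ be the leftmost of these, and let $\delta$ be the range of the centres. The functions $\Delta,\gamma,\bar\gamma$ refer to this $F$ and $\delta$. Let $H$ be the average distribution of the anchors. Then $F(\cdot-\delta)\le H\le F$ as distribution functions, and $F_k\le(2/\beta)H$ as measures.

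Call the variable *good* if
$$|H(\hat q(\theta))-\theta|\le\tfrac{\varepsilon}{20}\min(\theta,1-\theta)\quad\text{whenever }\min(\theta,1-\theta)\ge r/n.$$
The empirical distribution function of the anchors has variance $\lesssim\min(H,1-H)/n$. Apply Chebyshev's inequality on a geometric grid of ratio $1+\varepsilon/200$ in each tail, starting at tail mass $r/(2n)$, and interpolate by monotonicity. This shows that a variable is bad with probability $O(\varepsilon^{-3}r^{-1})$.

Put $\Lambda=\max(1,\max_{k,b}F_k\chi_b^2)$. For a good variable, $\Lambda\lesssim1$. In general, if the $H$-mass of the tail cut off at $q_b$ exceeds $xv_b$ with $x\ge2$, then a count of anchors is at most a fraction $1/x$ of its mean. By Chernoff's bound this has probability at most $e^{-cxnv_b}$. Summing over $b$ gives
$$P(\Lambda>x)\lesssim e^{-crx}\quad\text{for }x\text{ above a constant}.\tag{5}$$
The tails are nested or disjoint, so $F_k\chi_b\chi_{b'}\lesssim\Lambda e^{-\varepsilon|b-b'|/2}$. Consequently
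$$\|F_k\chi\chi^{\mathsf T}\|\lesssim\Lambda/\varepsilon,\qquad\dim\chi\lesssim\varepsilon^{-1}\log n.\tag{6}$$

### A.5 Proof of Theorem 1

We show that, except with small probability, a step never cuts a cluster, and that it does split whenever some pair satisfies one of the two conditions. This implies the theorem. Here $\varepsilon=1$, and $r$ is fixed so that bad variables are sufficiently rare. Implied constants may depend on $r$, but not on $\eta$ or $t_0\le1$.

*Step 1: quantile and composite features.* Let $R^-=\int_{1/n}^{1/2}\gamma^2$ and $R_j=\int_{1/n}^{1/2}(\gamma^2+\bar\gamma^2)=\max_{k,l}R_{klj}$. By Proposition 1(a,b), $\gamma$ takes comparable values at comparable levels below $\frac12$. Thus
$$R^-\asymp\sum\nolimits'\theta_b\gamma(\theta_b)^2\asymp\sum_{b\le0}\theta_b\gamma(\theta_b)^2.$$
Since $|F_k-F_l|\le\Delta$, Proposition 1(b) gives for every variable
$$\|(F_k-F_l)\chi\|^2\lesssim\Lambda^2R_j.\tag{7}$$

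For a good variable and the levels in $\sum'$, we have $2F(q_b)\le F(q_b+s_b)\le\frac12$, and both values of $F$ are of order $\theta_b$. By Proposition 1(c),
$$\Delta(q_b)\asymp\theta_b\min(1,\delta/s_b),\qquad R^-\asymp N(\delta).\tag{8}$$
In particular, $\|(F_k-F_l)\chi\|^2\gtrsim R_j$ for the two extreme clusters.

If $\delta\ge\tau_0$, let $a$ be the largest index with $\tau_a\le\delta$. Then $N(\tau_a)\le N(\delta)\le2N(\tau_a)$. If $\delta<\tau_0$, take $a=0$ and note that $\tau_0<s_b$ for all $b$, so that no minimum is truncated. In both cases (8) gives, for the extreme clusters,
$$|(F_k-F_l)\phi_a|^2\gtrsim R^-\ \text{ with }a\lesssim\log(2+nR^-),\qquad|(F_k-F_l)\phi_0|^2\gtrsim\min(R^-,1/n).\tag{9}$$

*Step 2: edge features.* Write $s=s_{b_0}$. Enlarge $\Lambda$ so that it also bounds $-n\log\{1-F(q_{b_0}+s)\}$ and its mirror image. The point $q_{b_0}+s$ is an anchor order statistic of bounded rank. It is at most the order statistic of the same rank among the $\gtrsim n$ anchors from $F$, for which $-\log(1-F)$ is standard exponential. So $\Lambda$ still has an exponential tail.

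Within each tail, the second moment matrix of the edge features under any $F_k$ is diagonal. By Proposition 1(c), its entries are at most $w^{1/2}\Lambda$, and their sum is at most $w^{-1/2}\Lambda$. Hence
$$\|F_kee^{\mathsf T}\|_F\lesssim\Lambda,\qquad\|F_ke\|^2\lesssim\Lambda^2/n.\tag{10}$$

Put $\mathcal E_j=\sum_{k<l}\|(F_k-F_l)e\|^2$. For a good variable, apply Proposition 2 with $\ell=ws$. Since $nw^{1/2}sQ\le\mathcal E_j$,
$$w^{3/4}\int_0^{F(q_{b_0})}\gamma^2\lesssim\sqrt{\mathcal E_j\,w(\delta/s+w)/n}\lesssim\mathcal E_j+\frac{(\delta/s)^2+w^2}n.$$
If $\delta\le s$, then $(\delta/s)^2/n\lesssim R^-$ by (8). If $\delta>s$, the integral itself is $\lesssim1/n\lesssim R^-$. As $F(q_{b_0})\ge1/n$, the quantity $\bar D_j=\int_0^{1/2}(\gamma^2+\bar\gamma^2)$ satisfies
$$w^{3/4}\bar D_j\lesssim R_j+\mathcal E_j+w^2/n.\tag{11}$$
Also $\bar D_j\ge h^2_{klj}$ for all $k,l$, by Proposition 1(a).

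*Step 3: groups.* Let $R=\sum_jR_j$. Except with small probability, the good variables carry at least half of $R$ and half of $\sum_j\bar D_j$, and
$$\max_j\Lambda_j\lesssim\log(np),\qquad\sum_j\Lambda_j^4\lesssim p,\qquad\sum_j\Lambda_j^4R_j\lesssim R.$$
Condition on such anchors. Let $\Gamma$ be the largest squared distance between cluster means of the full vector $(\chi_j,e_j)_{j\le p}$. By (7), (8) and (11),
$$\Gamma\asymp R+\sum_j\mathcal E_j,\qquad R_{kl}\lesssim\Gamma,\qquad w^{3/4}D_{kl}\lesssim\Gamma+T.\tag{12}$$

In this step and the next, suppose that $\Gamma\ge A_2T$, with $A_2$ large. Consider, for each pair of clusters, the sum over $j$ of the squared mean distances of $\chi_j$, and likewise of $e_j$. Consider also the sum of $R_j$ over good variables. In each of these sums the squared terms add up to $O(R+p/n)=o(\Gamma^2)$. With probability tending to one, each is therefore divided equally between $\mathcal J_1$ and $\mathcal J_2$, up to $o(\Gamma)$.

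Let $\Sigma$ be block diagonal, its $j$th block being the sum over clusters of the second moment operators of $(\chi_j,e_j)$. By (6) and (10), $\|\Sigma\|\lesssim\log(np)\lesssim T$ and $\|\Sigma\|_F^2\lesssim p\log n$. So Proposition 3 applies.

For clusters $k,l$, take the groups that it provides. Given the groups, the non-anchor data in $\mathcal J_2$ have their original distribution. Let $G_\nu=E\hat G_\nu$, and let $\rho_j$ be the larger, for $\nu=1,2$, of the norms of $\{G_\nu-(F_k-F_l)\}(\chi_j,e_j)$. Jensen's inequality and the equal division give $\sum_{\mathcal J_2}\rho_j^2\lesssim\eta\Gamma$.

*Step 4: the signal.* Let $j\in\mathcal J_2$ be good, with extreme clusters $k,l$. By (6), $\hat G_1\phi_a$ has variance $O(1/n)$. For large $A_0$, Chebyshev's inequality shows that with probability at least $\frac12$ all errors $|(\hat G_1-G_1)\phi_a|$ are at most $A_0(a+1)/\sqrt n$. On this event, for every $a$,
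$$|(F_k-F_l)\phi_{\hat a}|\ge|(F_k-F_l)\phi_a|-2A_0(a+1)/\sqrt n-2\rho_j.$$
Combine this with the first part of (9) if $nR^-$ exceeds a large constant, and use the second part of (9) otherwise. Adding the two tails, the composite features contribute at least $cR_j-O(\rho_j^2)$ to $E\|(F_k-F_l)\Psi_j\|^2$.

The edge features belong to $\Psi_j$ for every pair and variable. Moreover,
$$\langle G_2\Psi_j,(F_k-F_l)\Psi_j\rangle\ge\tfrac12\|(F_k-F_l)\Psi_j\|^2-O(\rho_j^2).$$
Sum over all pairs and all $j\in\mathcal J_2$, and use (12). If $\eta$ is small, some pair satisfies
$$\sum_{j\in\mathcal J_2}E\langle\hat G_2\Psi_j,(F_k-F_l)\Psi_j\rangle\ge c\Gamma.\tag{13}$$

*Step 5: the noise.* Now let $\Gamma$ and the pair of groups be arbitrary. Put $Y_{ij}=\langle\hat G_2\Psi_j,\Psi_j(x_{ij})\rangle$, and let $\Sigma_j'$ be the sum over clusters of the second moment operators of $\Psi_j$. There are only four composite features in $\Psi_j$, so $\|\Sigma_j'\|_F\lesssim\Lambda_j$. Given $\Psi_j$, (7) and (10) yield
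$$EY_{ij}^2\lesssim\|\Sigma'_j\|\,\|G_2\Psi_j\|^2+\|\Sigma_j'\|_F^2/n\lesssim\Lambda_j^3(R_j+1/n).$$
Thus $t^2\sum_jEY_{ij}^2\lesssim t^2\Gamma+\log n$.

The $Y_{ij}$ are independent over $j$, and $|\operatorname{clip}(y)-y|\le y^2$. Apply Bernstein's inequality and a union bound over the at most $n^3$ scores. With probability tending to one, all of them satisfy
$$\Big|Z_i-t\sum_jEY_{ij}\Big|\le\rho:=A(t^2\Gamma+\log n),$$
for a constant $A$. The centre $t\sum_jEY_{ij}$ depends on $i$ only through $C(i)$. A gap that cuts a cluster therefore has width at most $2\rho$.

If $\Gamma\ge A_2T$, then (13) produces a gap of width at least $\{ct\Gamma-(2K+2)\rho\}/K$. Recall that $tT\asymp t_0\log n$. Choose $t_0$ small and then $A_2$ large, so that this width exceeds both $2\rho$ and $ct\Gamma/(2K)$. The widest gap then cuts no cluster. Next choose $A_1$ such that $2\rho\le A_1\log n$ whenever $\Gamma<A_2T$. No cluster is cut in that case either.

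Finally, a split occurs if $\Gamma/T$ exceeds a further constant. By (12), this holds when $M$ is large and some pair has $D_{kl}\ge MT^*$ or $R_{kl}\ge MT$. ∎

### A.6 Proof of Theorem 2

We randomize the centres and show that exchanging two labels barely changes the distribution of the data. We may take $n$ even, since otherwise the estimator can be given one more observation, whose label is never changed.

For $J,d\in(0,1]$, let
$$\omega(y)=\{1-(1-J)e^{-y}\}1_{[y\ge0]},\qquad f(y)=c_fn^{-1}e^{-y/n}\omega(y),$$
where $c_f\in[1,2]$ is the normalizing constant. This density is log-concave, and it is exponential for $J=1$. Its hazard rate is at most $1/n$, because $\omega$ is nondecreasing.

Code the labels as $z_i=\pm1$ with $\sum_iz_i=0$. Let the centres be $\xi_j\pm\sigma_jd/2$, with independent random signs $\sigma_j$. Then
$$D_{12}\ge pF(d)/2\gtrsim pJd/n.\tag{14}$$

Let the $\xi_j$ be independent and uniform on $[-L,L]$, and let $y\in\mathbb R^n$ be one column of the data. As $L\to\infty$, $y_1$ becomes, up to a vanishing error in total variation, uniform on $[-L,L]$ and independent of the differences $y_i-y_1$. It therefore suffices to consider randomized estimators based on these differences.

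Let $E_0$ refer to an i.i.d. sample from $f$. Relative to it, the differences have likelihood ratio
$$L_z(y)=\frac{G(y+dz/2)+G(y-dz/2)}{2G(y)},\qquad G(y)=\int e^\xi\prod_i\omega(y_i-\xi)\,d\xi.$$
The function $G$ is nondecreasing in each coordinate, and adding $c$ to all coordinates multiplies it by $e^c$. Hence $L_z\ge e^{-1/2}$.

Let $z'$ arise from $z$ by exchanging two opposite labels, with index set $\mathcal P$. Let $A^\pm$ and $B^\pm$ be the products of $\omega(y_i-\xi\pm dz_i/2)$ over $\mathcal P$ and over its complement. Then
$$2G(y)(L_z-L_{z'})=\int e^\xi(A^+-A^-)(B^+-B^-)\,d\xi.$$
The function $b(x)=\omega(x)-\omega(x-d)$ satisfies $0\le b(x)\le J1_{[0\le x\le d]}+3de^{-x}1_{[x\ge0]}$. Shift $\xi$ by $d/2$ and telescope both differences of products. This gives
$$G(y)|L_z-L_{z'}|\lesssim\sum_{i\in\mathcal P}\sum_{k\ne i}\int_{-\infty}^{y_{\min}}b(y_i-\xi)b(y_k-\xi)\,e^\xi\prod_{l\ne i,k}\omega(y_l-\xi)\,d\xi.$$
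For $\xi\le y_{\min}$, restricting the integral that defines $G$ to $(-\infty,\xi-1]$ shows that
$$G(y)\ge\omega(1)^2e^{\xi-1}\prod_{l\ne i,k}\omega(y_l-\xi).$$
With $x_i=y_i-y_{\min}$, we obtain
$$|L_z-L_{z'}|\lesssim\sum_{i\in\mathcal P}Y_i,\qquad Y_i=\sum_{k\ne i}\big(J^2d\,1_{[x_i\le d,\ x_k\le d]}+d^2e^{-x_i-x_k}\big).\tag{15}$$

Put $U=\#\{i:x_i\le d\}$ and $V=\sum_ie^{-x_i}$. Then $Y=\sum_iY_i\le J^2dU(U-1)+d^2V^2$. Under $E_0$, given the minimum and its index, the other $x_i$ are independent with densities at most $1/n$. So $U-1$ is dominated by a binomial variable of mean $d$, and $V-1$ is a sum of independent terms in $[0,1]$ with total mean at most 1. It follows that $E_0U^2(U-1)^2\lesssim d$ and $E_0V^4\lesssim1$. Therefore
$$E_0Y\lesssim d^2,\qquad E_0Y^2\lesssim J^4d^3+d^4.$$
By exchangeability, $E_0Y_i^2\le E_0Y^2/n$. The Kullback–Leibler divergence of $z'$ from $z$ in one variable is thus at most
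$$E_0\{(L_{z'}-L_z)^2/L_z\}\lesssim(J^4d^3+d^4)/n.$$
For (a), take $J=d^{1/4}$, which makes this $O(d^4/n)$.

For (b), take $J=1$. The likelihood ratio of the ranks is $E_0(L_z\mid\text{ranks})$, so (15) holds for it with $\tilde Y_i=E_0(Y_i\mid\text{ranks})$. The symmetric function $Y$ is independent of the ranks, so $\sum_i\tilde Y_i=E_0Y$. Hence $E_0\tilde Y_i^2\le(E_0Y)^2/n$, and the divergence is again $O(d^4/n)$.

Now let $d=c_1(n\log n/p)^{1/4}$, and consider $n/2-1$ disjoint exchanges. They give distinct partitions, each at total divergence $O(c_1^4\log n)$ from $z$. By Fano's inequality, the average success probability over them is $O(c_1^4)+o(1)$, which is below $\alpha$ for small $c_1$. Inserting the two choices of $J$ into (14) gives the stated separations. ∎

### A.7 Proof of Theorem 3

For a pair of clusters, put $c_j(t)=-\log\int f_{kj}^tf_{lj}^{1-t}$ and $c(t)=\sum_jc_j(t)$. These functions are concave and nonnegative. By A3,
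$$c_j(t)\le2c_j(\tfrac12)\lesssim h^2_{klj}\le c_j(\tfrac12).\tag{16}$$

**Part (a).** We find one nearly pure group per cluster and then estimate the likelihood ratios at a cost of $O(1/n)$ per variable.

By Appendix A.5, we may assume that each final part is a union of clusters with all $D_{kl}\lesssim\log n$. Fix such a union. Put $h_j=\max_{k,l}h_{klj}$ and $D=\sum_jh_j^2\lesssim\log n$. By (16), $D_{kl}\gtrsim\log n$ for $k\ne l$. The constants $\zeta,\varepsilon,\varrho,\eta,1/r$ are chosen small in this order. Implied constants may depend on $\kappa$, and dependence on the others is shown by subscripts.

By Appendix A.4, we may condition on anchors for which
$$\sum_{j\text{ bad}}h_j^2\lesssim\varepsilon D,\quad\sum_j\Lambda_jh_j^2\lesssim D,\quad\sum_j\Lambda_j^2\lesssim p,\quad\max_j\Lambda_j\lesssim1+\frac{\log n}r.\tag{17}$$

Fix a pair $k,l$ and a variable. Let $\bar F=(F_k+F_l)/2$, and let $\|\cdot\|$ denote the norm of functions in $L^2(\bar F)$. The function $g=(f_k-f_l)/(f_k+f_l)$ is monotone, and we extend it to a monotone function from $\mathbb R$ to $[-1,1]$. It satisfies $\bar Fg=0$ and $h_{kl}^2\le\|g\|^2\le2h_{kl}^2$. For $|u|\le1$ and any clusters $k',l'$, the triangle and Cauchy–Schwarz inequalities give
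$$\|u\|_{L^2(F_{k'})}\lesssim\|u\|+h,\qquad|(F_{k'}-F_{l'})u|\lesssim h(\|u\|+h).\tag{18}$$
Put $d_b=F_k(q_b)-F_l(q_b)$. Cauchy–Schwarz, applied to unit combinations of the $\chi_b$, and (6) give
$$\|d\|_v^2=\|(F_k-F_l)\chi\|^2\lesssim\Lambda h^2/\varepsilon.\tag{19}$$
This holds for every pair, so it also bounds $\sum_b\Delta(q_b)^2/v_b$.

*Step 1: binning.* For a good variable, $H(B)\asymp\pi_B$ for every cell. Moreover $\pi_B\asymp\varepsilon v_b$ for an inner cell $(q_{b-1},q_b]$, and $\pi_B\asymp r/n$ for the two outer cells. Let $\bar g$ be the cell-wise average of $g$ under $\bar F$, set to zero on null cells. Then
$$\|g-\bar g\|^2\lesssim r/n+\varepsilon\sum_bv_b\{g(q_b)-g(q_{b-1})\}^2.$$
To bound the sum, suppose without loss of generality that $g$ is nondecreasing. The squared increments of $g_+$ are at most the increments of $g_+^2$, and $v_b\lesssim H[q_b,\infty)$. Summation by parts bounds their contribution by a multiple of $Hg_+^2$. The negative part is symmetric. By (18),
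$$\|g-\bar g\|^2\lesssim\varepsilon h^2+r/n.\tag{20}$$

*Step 2: groups.* For a good variable,
$$2\|\bar g\|^2=(F_k-F_l)\bar g\le(H\bar g^2)^{1/2}\Big\{\sum_B\frac{d(B)^2}{H(B)}\Big\}^{1/2}\lesssim\varepsilon^{-1/2}h\|d\|_v.$$
Add (20), sum over the good variables and use (17). This gives
$$D_{kl}\lesssim\Big(\varepsilon^{-1}D\sum_{j\text{ good}}\|d_j\|_v^2\Big)^{1/2}+\varepsilon D+rp/n.$$
For small $\varepsilon$, the sum on the right is therefore $\gtrsim\varepsilon\log n$. Its terms are $O_\varepsilon(1)$, so with probability tending to one $\mathcal J_1$ retains a share of at least $\kappa'/2$.

By (17) and (19), we can take for $\Gamma$ in Proposition 3 a multiple of $\varepsilon^{-1}\log n$. By (6),
$$\|\Sigma\|+\|\Sigma\|_F/\sqrt m\lesssim_\varepsilon1+r^{-1}\log n+\sqrt{p\log n/n},$$
so the proposition applies for large $r$ and $n$.

Choose $\varrho$ and then $\eta$ such that nonexceptional observations have distance at most $\varrho\log n$ within clusters and at least $6\varrho\log n$ between clusters. In a group of radius at most $\varrho\log n$, all nonexceptional members then belong to one cluster. The seeds of two such groups are at most $3\varrho\log n$ apart if this cluster is the same, and at least $4\varrho\log n$ apart otherwise. Hence exactly one group per cluster is kept, and each of its three samples has a fraction $O(\eta)$ of foreign members. Condition on these groups, and let those of $k$ and $l$ be the first and second of a pair.

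*Step 3: a good candidate.* Let $j\in\mathcal J_2$ be good. Suppose that $\tau=\xi_l-\xi_k\ge0$, the other case being symmetric. Then
$$d_b=F_k(q_b-\tau,q_b]=F_l(q_b,q_b+\tau].$$
For $b\le0$, any cluster gives $(q_b-\tau,q_b]$ a mass of at most $\sup_{y\le q_b}\Delta(y)$. This is at most $3\Delta(q_b)$ by Proposition 1(b), because $F(q_b-\delta)\le H(q_b)\le\frac23$. The mirror statement holds for $b>0$.

So $\hat d_b(\tau)$ has bias $O(\eta\Delta(q_b))$ and variance $O(\Delta(q_b)/n)$. By (19), Cauchy–Schwarz and $\sum_b1/v_b\lesssim_\varepsilon n/r$,
$$E\|\hat d(\tau)-d\|_v^2\lesssim_\varepsilon\eta^2h^2+h/\sqrt{nr}\lesssim(\eta^2+1/r)h^2+1/n.\tag{21}$$

The vectors $\hat d(\cdot)$ are nonnegative and coordinate-wise nondecreasing. The retained vector $\hat d$ with the same index $a$ as $\hat d(\tau)$ therefore satisfies
$$\|\hat d-\hat d(\tau)\|_v^2\le\big|\|\hat d\|_v^2-\|\hat d(\tau)\|_v^2\big|\le1/n.$$
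Thus (21) also holds for $\hat d$. Since $Ea\lesssim_\varepsilon nh^2+1$, Jensen's inequality gives $E\log(a+2)\le\varepsilon nh^2+O_\varepsilon(1)$.

Let $\psi$ be the candidate defined by $\hat d$. Compare it with $\psi^*=d(B)/\{2\bar F(B)+\varepsilon\pi_B\}$, for which
$$\|\psi^*-\bar g\|^2\le\varepsilon\sum_B\pi_B\,\bar g(B)^2\lesssim\varepsilon h^2,$$
where $\bar g(B)$ is the value of $\bar g$ on $B$. Put $\upsilon_B=(\hat P_1+\hat P_1'-2\bar F)(B)/\pi_B$. Then $E\upsilon_B^2\lesssim_\varepsilon\eta^2+1/r$, and on $B$
$$|\psi-\psi^*|\lesssim_\varepsilon\{|\hat d(B)-d(B)|+|d(B)\upsilon_B|\}/\pi_B.$$
Also $\sum_Bd(B)^2/\pi_B\lesssim h^2$. With (20) and (21), and for small $\eta$ and $1/r$, we obtain
$$E\{\|\psi-g\|^2+\log(a+2)/n\}\lesssim\varepsilon h^2+O_{\varepsilon,r}(1/n).\tag{22}$$

*Step 4: selection.* Let $\hat L(\psi)$ be the criterion in step 2(c) of the refined algorithm, without its penalty. By (18), for a fixed $\psi$ the difference $\hat L(\psi)-\hat L(g)$ has mean $\|\psi-g\|^2+O\{\eta h(\|\psi-g\|+h)\}$ and variance $O\{(\|\psi-g\|^2+\eta h^2)/n\}$. Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
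$$\big|\hat L(\psi)-\hat L(g)-\|\psi-g\|^2\big|\le\tfrac12\|\psi-g\|^2+O(\eta h^2+y/n).$$
There are at most three candidates per index. Take $y=y_0+2\log(a+2)$, apply a union bound and integrate over $y_0$. For large $A_0'$ this yields, given the candidates,
$$E\|\hat g-g\|^2\lesssim\min_\psi\{\|\psi-g\|^2+\log(a+2)/n\}+\eta h^2.$$
Use (22) for good variables and $\psi=0$ for bad ones. As $p/n=o(\log n)$,
$$\sum_{j\in\mathcal J_2}E\|\hat g_j-g_j\|^2\lesssim\varepsilon\log n.\tag{23}$$

*Step 5: the Chernoff bound.* By concavity, some $t\in[\kappa',1-\kappa']$ has $c(t)\ge(1-2\kappa')I_{kl}$. The $c_j(t)$ are bounded by (16). So with probability tending to one,
$$\sum_{j\in\mathcal J_2}c_j(t)\ge(1-2\kappa')^2I_{kl}\ge(1+0.6\kappa)\log n.\tag{24}$$

Define
$$\Phi(u,g)=(1-g)\Big\{\Big(\frac{1+u}{1-u}\Big)^t-1\Big\}-2tu,$$
with $\Phi(g,g)$ extended continuously to $g=\pm1$. Then $\bar F\Phi(g,g)=e^{-c_j(t)}-1$. We have $\Phi(0,g)=0$, and $|\partial_u\Phi|\lesssim_\zeta|u|+|g|$ for $|u|\le1-\zeta$. Furthermore,
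$$\Phi((1-\zeta)g,g)\le\Phi(g,g)+\zeta'g^2,$$
where $\zeta'\to0$ as $\zeta\to0$, uniformly in $t\in[\kappa',1-\kappa']$. For $|g|\le\frac12$ this follows from the derivative bound on $|u|\le\frac12$, and for $|g|\ge\frac12$ from uniform convergence.

Let $u=(1-\zeta)\hat g$, $x=\|\hat g-g\|$, $\mu=2t\bar Fu$ and $X=\bar F\Phi(u,g)$. Then $|\mu|\le2x$, $|X|\lesssim_\zeta x^2+h^2$, and
$$1+X\le e^{-c_j(t)}+2\zeta'h^2+O_\zeta(xh+x^2).$$
Cluster $l$ has density $1-g$ with respect to $\bar F$. Apply (18) and Hoeffding's lemma to the centring term of $S_j$. For a non-training observation from cluster $l$, this gives
$$E(e^{tS_j}\mid\hat g)\le(1+\mu+X)\exp\{-\mu+O(\eta h^2+\eta x^2+1/n)\}.$$
Now $(1+\mu+X)e^{-\mu}\le1+X+O(|X\mu|)$, and $e^{-c_j(t)}\ge\beta^2$. Hence
$$\log Ee^{tS_j}\le-c_j(t)+O(\zeta'h^2)+O_\zeta\{E(xh+x^2)+\eta h^2+1/n\}.$$

By (23) and Cauchy–Schwarz, the error terms sum to $\{O(\zeta')+O_\zeta(\sqrt\varepsilon+\eta)+o(1)\}\log n$. This can be made smaller than $0.1\kappa\log n$. The $S_j(x_{ij})$ are conditionally independent over $j$, so by (24) the observation is lost to group $k$ with probability at most $n^{-1-\kappa/2}$. The same argument, with signs reversed and $1-t$ in place of $t$, applies to cluster $k$. A union bound over observations and pairs proves (a).

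**Part (b).** Let $p_k,p_l$ be the joint densities of the two clusters, and let $L=\log(p_k/p_l)$. Let $t$ maximize $c$ over $[\kappa',1-\kappa']$, and let $E_t$ refer to the density $e^{c(t)}p_k^tp_l^{1-t}$. Then
$$\int\min(p_k,p_l)=e^{-c(t)}E_t\min(e^{(1-t)L},e^{-tL}).$$
Since $y^t\log^2y\lesssim(\sqrt y-1)^2$, (16) gives $\operatorname{Var}_tL\lesssim D_{kl}\le\log n$.

At an interior maximum, $E_tL=-c'(t)=0$. At $t=\kappa'$, concavity gives $0\le E_tL\le I_{kl}/(1-\kappa')$, and the other endpoint is symmetric. In all cases Chebyshev's inequality yields
$$\int\min(p_k,p_l)\ge\tfrac12\exp\{-I_{kl}/(1-\kappa')-O(\sqrt{\log n})\}\ge n^{-1+\kappa/2}.$$

Give every cluster $\lceil\beta n\rceil$ fixed members, and label the at least $\beta n-K$ other observations $k$ or $l$ by fair coins. Each of these is drawn, with probability $\int\min(p_k,p_l)$, from the normalized common part $\min(p_k,p_l)$. The number $N$ of such observations tends to infinity in probability. Given which observations they are, their labels are fair coins independent of the data. The average success probability is therefore at most $E2^{-N}\to0$. ∎
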